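\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Card}{\mathrm{Card}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Covering numbers for bounded variation functions: a direct count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Dutta--Nguyen estimates for the $\ve$-entropy in ${\bf L}^1$ of bounded variation functions on an $n$-dimensional cube, with better constants. A single elementary bound on the number of integer points in an $\ell^1$-ball yields both the upper and the lower estimate.
\end{abstract}

\section{Introduction}

The $\ve$-entropy measures the compactness of a set by the number of bits needed to locate its elements up to an error $\ve$. We use the definition of Kolmogorov and Tikhomirov \cite{KT}.

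\begin{definition}
For a totally bounded subset $E$ of a metric space $X$ and $\ve>0$, write $\mathcal{N}_\ve(E\,|\,X)$ for the least number of sets of diameter at most $2\ve$ whose union contains $E$. The $\ve$-entropy of $E$ is
\[
\mathcal{H}_\ve(E\,|\,X)~=~\log_2\mathcal{N}_\ve(E\,|\,X)\,.
\]
\end{definition}

In one variable, functions with a given bound on their size and on their total variation form a class whose $\ve$-entropy in ${\bf L}^1$ has order $1/\ve$, see \cite{BKP}. Estimates of this kind have been applied to conservation laws \cite{DLG} and to Hamilton--Jacobi equations \cite{ACN}. In $n$ variables the order is $1/\ve^n$. For Sobolev classes this goes back to Birman and Solomjak \cite{BS}. The order of the upper bound also follows from piecewise constant approximation and the general results of Lorentz \cite{L} or Carl \cite{C}, which cover finite-dimensional balls at a sequence of scales and add up the contributions.

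Dutta and Nguyen \cite[Theorem 3.1]{DN} proved two-sided estimates with explicit constants for BV functions on a cube. For the upper bound, they average over the cells of a grid and arrange the cells along a path, which produces a BV function of one variable. They split this function into two monotone ones, apply the entropy bound of \cite{DLG} to each, and transfer the resulting covering back to the cube. For the lower bound, they apply Hoeffding's inequality to a family of two-valued step functions.

The proof given here uses one grid for each bound and no earlier entropy estimate. We round the cell averages to integers and record their differences along each row, starting every row from zero. The point is that the rows need not be connected to one another. If the number $N$ of cells in a row is chosen in terms of the ${\bf L}^\infty$ bound as well as the variation bound, then the first entry of each row is $O(N)$, and the $N^n$ recorded integers have mean absolute value at most $18$. It remains to count such integer vectors. This takes one line, and the same line replaces Hoeffding's inequality in the lower bound. Thus the path, the monotone decomposition, the one-dimensional entropy lemma and the transfer of coverings all disappear, and no iteration over scales takes their place.

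The separate ingredients are known. The cell averages, the two estimates in Lemma \ref{grid} and the family used for the lower bound appear in \cite{DN}. Describing a function by rounded increments is the device of \cite{KT} for Lipschitz functions, and a count of jumps is used for BV functions of one variable in \cite[Proposition 3.1]{CDN}. Lemma \ref{count} is the exponential weighting argument of Chernoff \cite{Ch}, and the lower bound is the sphere-covering argument of Gilbert \cite{G}. The only result that we quote without proof is the approximation of BV functions by smooth ones. The estimates are stated in Theorem \ref{main}.

\section{Notations and preliminaries}

Fix an integer $n\geq1$ and $L>0$. For an integer $N\geq 1$, we use the following notation:
\begin{itemize}
\item $\Omega=(0,L)^n$, and $\|\cdot\|_1$ is the norm of ${\bf L}^1(\Omega)={\bf L}^1([0,L]^n)$;
\item $|\cdot|$ is the Euclidean norm, and $e_1=(1,0,\dots,0)$;
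\item $h=L/N$ and $I_N=\{0,1,\dots,N-1\}^n$;
\item $Q_\iota=h\iota+(0,h)^n$ is the cell with index $\iota\in I_N$, and $\chi_\iota$ is its characteristic function;
\item $u_\iota=h^{-n}\int_{Q_\iota}u\,dx$ and $\tilde u=\sum_{\iota\in I_N}u_\iota\chi_\iota$, for $u\in{\bf L}^1(\Omega)$.
\end{itemize}

\begin{definition}
A function $u\in{\bf L}^1(\Omega)$ belongs to $BV(\Omega)$ if its distributional gradient $Du$ is a finite $\R^n$-valued measure on $\Omega$. The total mass $|Du|(\Omega)$ is called the total variation of $u$.
\end{definition}

We recall the standard approximation theorem \cite[Theorem 3.9]{AFP}.

\begin{theorem}\label{smooth}
Every $u\in BV(\Omega)$ is the ${\bf L}^1$-limit of functions $u^j\in\mathcal{C}^\infty(\Omega)$ such that $\int_\Omega|\nabla u^j|\,dx\to|Du|(\Omega)$.
\end{theorem}

The first lemma follows from the fundamental theorem of calculus.

\begin{lemma}\label{grid}
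For $u\in BV(\Omega)$ and $N\geq1$, one has
\begin{equation}\label{approx}
\|u-\tilde u\|_1~\leq~\frac{\sqrt n\,h}{2}\,|Du|(\Omega)
\end{equation}
and
\begin{equation}\label{rows}
\sum_{\iota\in I_N,\ \iota_1\geq1}|u_\iota-u_{\iota-e_1}|~\leq~h^{1-n}\,|Du|(\Omega)\,.
\end{equation}
\end{lemma}
{\bf Proof.} Both left-hand sides are continuous in $u\in{\bf L}^1(\Omega)$, so by Theorem \ref{smooth} we may assume that $u$ is smooth with integrable gradient. A smooth function $f$ on $(0,h)$ with integrable derivative and mean value $\bar f$ satisfies
\[
\int_0^h|f-\bar f|~\leq~\frac1h\int_0^h\!\!\int_0^h|f(s)-f(t)|\,ds\,dt~\leq~\frac1h\int_0^h2r(h-r)|f'(r)|\,dr~\leq~\frac h2\int_0^h|f'|\,.
\]
Let $P_i$ be the operator that averages within each cell in the variable $x_i$ alone. It does not increase the ${\bf L}^1$-norm, and the last display gives $\|u-P_iu\|_1\leq\frac h2\|\partial_iu\|_1$. Since $\tilde u=P_1\cdots P_nu$, telescoping yields
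\[
\|u-\tilde u\|_1~\leq~\sum_{i=1}^n\|P_1\cdots P_{i-1}(u-P_iu)\|_1~\leq~\frac h2\sum_{i=1}^n\|\partial_iu\|_1~\leq~\frac{\sqrt n\,h}{2}\int_\Omega|\nabla u|\,dx\,.
\]
This is (\ref{approx}). Next, if $\iota_1\geq1$ then
\[
h^n|u_\iota-u_{\iota-e_1}|~\leq~\int_{Q_\iota}|u(x)-u(x-he_1)|\,dx~\leq~\int_0^h\!\!\int_{Q_\iota-se_1}|\partial_1u|\,dx\,ds\,.
\]
For each $s\in(0,h)$, the cubes $Q_\iota-se_1$ with $\iota_1\geq 1$ are disjoint subsets of $\Omega$. Summing over $\iota$ gives (\ref{rows}).
\qed

The second lemma contains all the counting that we need.

\begin{lemma}\label{count}
For every integer $m\geq1$, one has
\begin{equation}\label{c1}
\Card\Big\{d\in\Z^m~\Big|~\sum_j|d_j|\leq18m\Big\}~\leq~2^{7m}
\end{equation}
and
\begin{equation}\label{c2}
\Card\Big\{d\in\{0,1\}^m~\Big|~\sum_jd_j\leq \frac m4\Big\}~\leq~2^me^{-m/8}\,.
\end{equation}
\end{lemma}
{\bf Proof.} For $A\subseteq\Z$, $r>0$ and $0<t<1$,
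\[
\Card\Big\{d\in A^m~\Big|~\sum_j|d_j|\leq rm\Big\}~\leq~\sum_{d\in A^m}t^{\sum_j|d_j|-rm}~=~\Big(t^{-r}\sum_{a\in A}t^{|a|}\Big)^m.
\]
With $A=\Z$, $r=18$, $t=\frac{18}{19}$, the last bracket equals $37\,(1+\frac1{18})^{18}<37e<2^7$. With $A=\{0,1\}$, $r=\frac14$, $t=\frac13$, it equals $\frac43\cdot3^{1/4}=2\,(\frac{256}{729})^{1/8}<2e^{-1/8}$, because $\frac{729}{256}>2.8>e$.
\qed

\section{Estimates of the $\ve$-entropy for BV functions}

For $L,M,V>0$, consider the class
\[
\mathcal{F}_{[L,M,V]}~=~\big\{u\in BV(\Omega)~\big|~\|u\|_{{\bf L}^\infty(\Omega)}\leq M,\ |Du|(\Omega)\leq V\big\}\,.
\]
We abbreviate $\mathcal{H}_\ve=\mathcal{H}_\ve\big(\mathcal{F}_{[L,M,V]}\,\big|\,{\bf L}^1([0,L]^n)\big)$.

\begin{theorem}\label{main}
Let $L,M,V>0$ and $0<\ve<\frac{ML^n}{8}$. Then
\begin{equation}\label{new}
\frac{\log_2e}{8}\left(\frac{LV}{8n\ve}\right)^n~\leq~\mathcal{H}_\ve~\leq~\frac{7}{\ve^n}\left(\max\Big\{2\sqrt n\,LV,~\frac{ML^n}{8}\Big\}\right)^n.
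\end{equation}
In particular, the estimates of \cite[Theorem 3.1]{DN} hold:
\begin{equation}\label{old}
\frac{\log_2e}{8}\left\lfloor\frac{VL}{2^{n+2}\ve}\right\rfloor^n~\leq~\mathcal{H}_\ve~\leq~\frac{\Gamma_{[n,L,M,V]}}{\ve^n}\,,
\end{equation}
where
\[
\Gamma_{[n,L,M,V]}~=~\frac{8}{\sqrt n}\big(4\sqrt n\,LV\big)^n+\left(\frac{2^{n+7}V}{M}+8\right)\left(\frac{ML^n}{8}\right)^n.
\]
\end{theorem}
{\bf Proof.} Since $8n\leq2^{n+2}$ and $\sqrt n\leq2^n$, (\ref{old}) follows from (\ref{new}). We prove the two inequalities in (\ref{new}).

\medskip
\noindent{\it (Upper estimate)} {\bf 1.} Set
\[
R~=~\frac1\ve\max\Big\{2\sqrt n\,LV,~\frac{ML^n}{8}\Big\}\,,\qquad N~=~\lfloor R\rfloor\,.
\]
The assumption on $\ve$ gives $R>1$. Hence $N\geq R/2$, that is,
\begin{equation}\label{choice}
\sqrt n\,LV~\leq~N\ve\qquad\mbox{and}\qquad ML^n~\leq~16N\ve\,.
\end{equation}
To each $u\in\mathcal{F}_{[L,M,V]}$ associate the integers
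\[
k_\iota~=~\left\lfloor\frac{L^nu_\iota}{\ve}\right\rfloor,\qquad
d_\iota~=~\begin{cases}k_\iota&\mbox{if }\iota_1=0,\\ k_\iota-k_{\iota-e_1}&\mbox{if }\iota_1\geq1,\end{cases}
\qquad\iota\in I_N\,.
\]
The vector $d=(d_\iota)$ determines $(k_\iota)$ by summation along the rows, and so it determines the step function
\[
w_d~=~\frac{\ve}{L^n}\sum_{\iota\in I_N}\Big(k_\iota+\frac12\Big)\chi_\iota\,.
\]
We have $|\tilde u-w_d|\leq\ve/(2L^n)$ almost everywhere. By (\ref{approx}) and (\ref{choice}),
\[
\|u-w_d\|_1~\leq~\frac{\sqrt n\,LV}{2N}+\frac\ve2~\leq~\ve\,.
\]
The functions that share a given vector $d$ therefore form a set of diameter at most $2\ve$.

\medskip
{\bf 2.} We count the vectors $d$ that occur. Rounding changes each entry of $d$ by at most $1$, and each of the $N^{n-1}$ averages with $\iota_1=0$ satisfies $|u_\iota|\leq M$. Hence (\ref{rows}) and (\ref{choice}) give
\[
\sum_{\iota\in I_N}|d_\iota|~\leq~N^n+\frac{L^n}{\ve}\big(N^{n-1}M+h^{1-n}V\big)~=~N^n\left(1+\frac{ML^n+LV}{N\ve}\right)~\leq~18N^n.
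\]
By (\ref{c1}), at most $2^{7N^n}$ vectors occur. Thus $\mathcal{H}_\ve\leq7N^n\leq7R^n$, which is the upper bound in (\ref{new}).

\medskip
\noindent{\it (Lower estimate)} {\bf 1.} Now take $N=\left\lfloor\frac{LV}{8n\ve}\right\rfloor+1$, and consider the $2^{N^n}$ functions
\[
v_\delta~=~\frac{8\ve}{L^n}\sum_{\iota\in I_N}\delta_\iota\chi_\iota\,,\qquad\delta\in\{0,1\}^{I_N}.
\]
Their values and their jumps have size at most $8\ve/L^n<M$. Inside $\Omega$, the jumps lie on $n(N-1)$ hyperplane sections, each of area $L^{n-1}$. Therefore
\[
|Dv_\delta|(\Omega)~\leq~n(N-1)L^{n-1}\cdot\frac{8\ve}{L^n}~\leq~V\,,
\]
and every $v_\delta$ belongs to $\mathcal{F}_{[L,M,V]}$.

\medskip
{\bf 2.} For any $\delta,\delta'\in\{0,1\}^{I_N}$,
\[
\|v_\delta-v_{\delta'}\|_1~=~\frac{8\ve}{N^n}\sum_{\iota\in I_N}|\delta_\iota-\delta'_\iota|\,.
\]
If a set of diameter at most $2\ve$ contains $v_{\delta'}$, then it can contain $v_\delta$ only when $\delta$ differs from $\delta'$ in at most $N^n/4$ places. By (\ref{c2}), it contains at most $2^{N^n}e^{-N^n/8}$ of the functions $v_\delta$. At least $e^{N^n/8}$ such sets are thus needed to cover $\mathcal{F}_{[L,M,V]}$. Since $N>\frac{LV}{8n\ve}$, this is the lower bound in (\ref{new}).
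\qed

\end{document}
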